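# The Weakest-Node Barrier in Multi-Party Collaborative AUPRC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-party training is attractive for imbalanced data because no single party holds many positive examples. Existing multi-party methods for the Area Under the Precision-Recall Curve (AUPRC) enjoy linear speedup: the number of samples per node falls in proportion to the number of nodes. These guarantees concern stationary points of a surrogate loss. They leave open how much AUPRC collaboration can deliver.

We answer this question in a basic heterogeneous model. Each node has its own feature distribution, threshold and rate of unreported positives, and one linear scorer is optimal at every node. We give a polynomial-time serverless algorithm that, with linear speedup, raises the average true AUPRC to the optimal value of the *weakest* node. We then prove that this value cannot be exceeded with polynomially many network averages of polynomial precision. The lower bound is unconditional, and it allows unlimited local computation and personalized nonlinear models. It holds although the optimum tends to 1 and two samples per node suffice statistically. On the hard networks, collaboration through averages saves at most a logarithmic factor over training alone.

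## 1 Introduction

Multi-party collaborative learning lets many data holders train one model without sharing their records. It is especially useful when positives are rare, as in medical screening and fraud detection. Accuracy is uninformative in these applications, and AUPRC is a standard measure of quality.

Wu, Hu, Pei and Huang [1] introduced serverless multi-party AUPRC maximization. They average the local AUPRC objectives of $N$ heterogeneous nodes and replace the ranking indicator by a smooth loss. Their algorithms, SLATE and SLATE-M, reach a stationary point with linear speedup. A stationary point, however, may rank no better than a random guess.

Three difficulties arise in passing to the true AUPRC. First, the objective is discontinuous, so a global guarantee needs an assumption on the labels. We assume that node $n$ reports a fraction $p_n$ of the cases whose linear risk score exceeds its own threshold. Its optimal AUPRC is then $p_n$. Second, the feature distributions are arbitrary, and a node may hold far fewer samples than the dimension. Third, a node that sees a poor ranking cannot tell whether the model or its own labels are to blame. This leads to our question: **what AUPRC can efficient multi-party training guarantee while keeping linear speedup?**

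For algorithms that communicate by averaging, the answer is $\min_n p_n$, whereas the optimum is $\frac1N\sum_n p_n$. Our contributions are as follows.

- We propose the Serverless Cut-and-REscalE perceptroN (SCREEN). It attains average AUPRC $\min_n p_n-\varepsilon$ in polynomial time, with no margin assumption. Its speedup is linear down to a number of samples per node that is polylogarithmic in the dimension and the network size. If the $p_n$ are equal, or if each node knows its own, it attains the global optimum up to $\varepsilon$.
- We prove a matching lower bound. In dimension $d$, no efficient averaging algorithm can guarantee more than $\min_n p_n+o(1)$, even with $d^{\Omega(1)}$ positives per node and with all but a vanishing fraction of the nodes perfectly separable.
- We show that the barrier is not statistical. On the same networks, two pooled samples per node determine a near-optimal model. A separable node can also succeed alone with a logarithmic factor more data.

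## 2 Related work

### 2.1 AUROC and AUPRC Maximization

The minimax formulation of a surrogate for the area under the ROC curve (AUROC) [2] underlies federated methods whose global guarantees assume a Polyak–Łojasiewicz condition [3, 4]. For AUPRC, convergence to stationary points of a surrogate is known on one machine [5, 6] and with several parties [1, 7]. To our knowledge, no earlier multi-party result gives a polynomial-time global guarantee for the true AUPRC under arbitrary feature distributions, or a matching limit on its value.

### 2.2 Learning Halfspaces with Label Noise

On one machine, halfspaces can be learned under random label noise [8, 9]. When the noise rate varies from point to point, efficient algorithms attain the largest noise rate as their error [10, 11], and statistical query algorithms cannot do better [12, 13]. This is the closest analogue of our result.

In our model the noise rate is constant within a node, and the learner sees many samples from each node. Assigning a few points of a known hard instance to each node does not work, because repeated points expose the noise rate. For the upper bound, adding a coordinate for each node's threshold would make the dimension grow with $N$.

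SCREEN borrows inverse-score weighting from [11] and rescaling from [9, 14]. Our lower bound borrows interpolation near the mean of a binomial variable [15, 16], a mod-6 function [17], and the private-cell argument from tabulation hashing [18].

### 2.3 Multi-Party Collaborative Learning

Comparing two samples within a node goes back to Manski [19]. Aliakbarpour et al. [20] show that two samples per task suffice for a shared direction with noiseless thresholds. Hanneke and Kpotufe [21] give statistical limits on adaptation when tasks share an optimal classifier.

Bairaktari et al. [22] prove computational hardness of multitask learning for a specially constructed class. They use secret sharing to hide information from small batches. We use a related idea for linear scorers that are exactly optimal at every node. Our communication model is a finite-network version of statistical queries [23], close to the noisy-gradient model of [24].

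## 3 Preliminary

### 3.1 Serverless Multi-Party Collaborative Learning

**Notations.** Node $n\in[N]$ draws independent samples $(\mathbf z,y)\in\mathbb R^d\times\{0,1\}$ from a distribution $\mathcal D_n$. Its prevalence is $\pi_n=\Pr(y=1)$, and $\pi>0$ is a known lower bound on all $\pi_n$. A model $\mathbf x$ assigns the score $\langle\mathbf x,\mathbf z\rangle$. We write $\|\cdot\|$ for the Euclidean or operator norm. Nodes communicate through a symmetric doubly stochastic matrix $\mathbf W$ with $\lambda=\|\mathbf W-\mathbf 1\mathbf 1^\top/N\|<1$.

### 3.2 AUPRC

Fix a node and a scorer $h$. Rank samples by decreasing score, breaking ties with independent uniform variables. The *rank* $U$ of a sample is the probability that a new sample is placed above it, so $U$ is uniform on $[0,1]$.

Let $G(r)=\mathbb E[y\,\mathbf I(U\le r)]$. Then $0\le G'\le1$, and the precision at rank $r$ is $G(r)/r$. The AUPRC is

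$$\mathrm{AP}_n(h)=\frac1{\pi_n}\int_0^1\frac{G(r)}r\,dG(r).\tag{1}$$

We maximize $\overline{\mathrm{AP}}=\frac1N\sum_n\mathrm{AP}_n$, which is the objective of [1] without the surrogate. Our algorithm outputs one linear scorer. Our lower bound lets every node use a different, arbitrary scorer.

## 4 Algorithms

Each node has a target $q_n\in[0,1]$. Fix $\varepsilon\in(0,1/8)$ and a large absolute constant $C_0$, and set

$$\delta=\frac{\pi\varepsilon^2}{20},\quad \kappa=\frac{\varepsilon\delta}{16},\quad m_0=\Big\lceil\frac{C_0}{\kappa^2}\log\frac d\kappa\Big\rceil,\quad J=\Big\lceil\frac{50m_0d^2}{\varepsilon^2}\Big\rceil^2,\quad \zeta=\frac1{2J}.$$

### 4.1 The Local Cut

A node proposes an update only if its precision falls clearly below its target.

**Algorithm 1: Local cut.** Input: model $\mathbf x$, invertible matrix $B$, target $q$.

1. Draw $m_0$ samples and rank them by $\mathbf x$. If none is positive, report $(0,0,0)$. Otherwise let the *pivot* $\mathbf z_0$ be the lowest-ranked positive, with score $h_0$.
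2. Among the positions from the top down to the pivot, choose $j$ minimizing $F_j=\frac1{m_0}\sum_{i\le j}(y_{(i)}-q+2\varepsilon)$. If $F_j>-4\delta$, report $(0,0,0)$.
3. Let $h_*$ be the score in position $j'=j-\lceil\delta m_0\rceil$.
4. Draw $m_0$ new samples $(\mathbf z_i,y_i)$ with scores $h_i$. Set $\omega_i=0$ for those ranked below the sample in position $j$. For the others, set $\omega_i=1$ if $h_i\le h_*$, and $\omega_i=(h_*-h_0)/(h_i-h_0)$ otherwise.
5. Put $\mathbf u_i=\omega_iB^{-\top}(\mathbf z_i-\mathbf z_0)$. Let $\mathbf u$ be the first of these with the largest $\ell_1$ norm.
6. Report $(1,\mathbf v,\mathbf e\mathbf e^\top)$, where
$$\mathbf v=\frac{1}{m_0\|\mathbf u\|_1}\sum_i(y_i-q+\varepsilon)\mathbf u_i,\qquad \mathbf e=\frac{\mathbf u}{\|\mathbf u\|_1}.$$
Both vectors are zero if $\mathbf u=0$.

Line 2 finds a top segment with too few positives. The weights in Line 4 stop a few very large scores from dominating the update. Subtracting the pivot in Line 5 removes the node's unknown threshold.

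### 4.2 SCREEN

**Algorithm 2: SCREEN.** The parameters $R$ and $n_1$ are set in Appendix B.2.

1. Set $B=I$.
2. Repeat the following phase $R$ times.
   - Set $\mathbf w=0$ and $\bar S=0$.
   - Repeat the following step $J$ times.
     - Put $\mathbf x=B^{-1}\mathbf w$. Draw $n_1$ nodes uniformly with replacement, and run Algorithm 1 on fresh data for each draw.
     - Average the reports to obtain $(\hat\mu,\hat{\mathbf g},\hat S)$. If $\hat\mu\le\varepsilon$, return $\mathbf x$.
     - Update $\mathbf w\leftarrow\mathbf w+\hat{\mathbf g}$ and $\bar S\leftarrow\bar S+\hat S/J$.
   - Update $B\leftarrow(I+\bar S)B$.
3. Declare failure.

The inner loop is a perceptron. If it does not finish, $\bar S$ identifies directions to rescale. When no targets are supplied, we use *target search*: try the common targets $1,1-\varepsilon,1-2\varepsilon,\ldots,0$ and keep the first model returned.

## 5 Theoretical Analysis

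### 5.1 Assumptions

**Assumption 1.** There is a vector $\mathbf x^*$ such that, for every node $n$, some $\theta_n\in\mathbb R$ and $p_n\in(0,1]$ satisfy

$$\Pr\nolimits_{\mathcal D_n}(y=1\mid\mathbf z)=p_n\,\mathbf I(\langle\mathbf x^*,\mathbf z\rangle>\theta_n).$$

**Assumption 2.** Feature coordinates are integers of absolute value at most $2^b$.

Assumption 1 is the usual model of randomly unreported positives [25], with a separate rate and threshold at each node. Assumption 2 fixes the input length.

Every scorer has $G(r)\le\min\{p_nr,\pi_n\}$, with equality for $\mathbf x^*$. Thus $\mathbf x^*$ is optimal among all scorers at every node, and $\mathrm{AP}_n(\mathbf x^*)=p_n$. We write $\bar p=\frac1N\sum_np_n$ and $p_{\min}=\min_np_n$.

### 5.2 The Communication Mechanism

**Definition 1.** An *averaging algorithm* with $m$ samples per node, $Q$ averages and precision $\tau$ has $Q$ rounds. In each round, every node computes a number in $[0,1]$. This number may be any function of the node's index, its $m$ samples, private and shared randomness, and earlier results. All nodes then learn the network average, perturbed by a common $\mathcal N(0,\tau^2)$ error. At the end, each node selects a scorer from the information it has.

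Vectors are averaged coordinate by coordinate. The definition covers finite-precision federated averaging with any loss, local steps and personalization. It also covers SLATE and SLATE-M with full or periodic averaging of bounded iterates. It does not cover reading an individual neighbor's data at high precision.

No server is needed to compute an average. Gossip reaches accuracy $\tau$ in $O(\log(N/\tau)/(1-\lambda))$ steps, and flooding one node's value then gives exact agreement.

### 5.3 Convergence Analysis of SCREEN

All proofs are in the appendices.

**Theorem 1.** Under Assumptions 1 and 2, for every $N$, SCREEN is a polynomial-time averaging algorithm with $Q,1/\tau\le\mathrm{poly}(d,b,1/\pi,1/\varepsilon,\log N)$. It uses

$$\frac{\mathrm{poly}(d,b,1/\pi,1/\varepsilon)}N+O\Big(\frac1{\pi^2\varepsilon^6}\log\frac d{\pi\varepsilon}\,\log\frac N\varepsilon\Big)$$

samples per node. Each of the following holds with probability at least $1-\varepsilon$.

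(a) If $q_n\le p_n$ for all $n$, it returns $\mathbf x$ with $\overline{\mathrm{AP}}(\mathbf x)\ge\frac1N\sum_nq_n-6\varepsilon$.

(b) With target search, it returns $\mathbf x$ with $\overline{\mathrm{AP}}(\mathbf x)\ge p_{\min}-7\varepsilon$.

**Remark 1.** If the $p_n$ are equal, part (b) gives the global optimum up to $7\varepsilon$, however much the features, thresholds and prevalences differ. Part (a) does so whenever each node knows its own $p_n$.

### 5.4 The Matching Lower Bound

**Theorem 2.** For every $C\ge1$ there is $\gamma>0$ with the following property. Fix $p\in(0,1)$, let $d$ be sufficiently large, and suppose

$$d^{-C}\le\pi\le p,\qquad m\le d^\gamma/\pi,\qquad N\ge d^{5C}.$$

There is a random network that always satisfies Assumptions 1 and 2, with $b=O(\log d)$, $\pi_n=\pi$ and $p_n\in\{p,1\}$, such that:

(a) The optimum satisfies $\mathbb E\,\bar p\ge1-d^{-\gamma}$.

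(b) Every averaging algorithm with $m$ samples per node, $Q\le d^C$ and $\tau\ge d^{-C}$ has
$$\mathbb E\,\overline{\mathrm{AP}}\le p+O(d^{-C/3}).$$

(c) If $\pi m\ge\log d$, every node with $p_n=1$ attains expected AUPRC at least $1-\varepsilon$ without communication. It does so by solving a linear system on $O(\varepsilon^{-2}m\log d)$ samples.

The implied constants depend only on $C$ and $p$.

Call an averaging algorithm *efficient* if $Q$ and $1/\tau$ are polynomial in $d$, $b$ and $\log N$. The two theorems give the following.

**Corollary 1.** Fix $0<\pi\le p<1$ and $\varepsilon>0$. Let $\log^3d\le m\le d^{o(1)}$, and consider networks satisfying Assumptions 1 and 2 with $p_{\min}\ge p$, $b\le d$ and $N=\lceil d^A\rceil$, as $d\to\infty$. Some efficient averaging algorithm guarantees expected AUPRC $p-\varepsilon$ for every sufficiently large constant $A$. None guarantees $p+\varepsilon$ in this sense.

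**Remark 2.** When $p=\pi$, the bound in Theorem 2(b) is the AUPRC of random guessing. There is no conflict with [1], whose guarantees concern stationarity.

The next theorem shows that the information is present in the data. It is a standard argument in the spirit of [19, 20], included for comparison.

**Theorem 3.** Under Assumption 1, for every $m\ge2$, minimizing the empirical ranking error on within-node pairs gives a model $\hat{\mathbf x}$ with

$$\mathbb E\,\overline{\mathrm{AP}}(\hat{\mathbf x})\ge\bar p-O\Big(\frac1\pi\Big(\frac d{Nm}\Big)^{1/4}\Big).$$

**Remark 3.** Fix a desired AUPRC strictly between $p$ and 1, and take the networks of Theorem 2 with $\pi m\ge\log d$. Pooled data and unlimited computation need two samples per node. Averaging algorithms within the stated limits need more than $m$, and training alone needs $O(m\log d)$. Theorem 3 also shows why a lower bound that permits unlimited computation must restrict communication.

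## 6 Conclusion

We determined the AUPRC that efficient averaging algorithms can guarantee with few samples per node, when the nodes share an optimal linear scorer and differ in how many positives they report. It is the optimal AUPRC of the weakest node. SCREEN attains this value with linear speedup, and exceeding it can require almost as much local data as training alone.

The results are worst-case. The hard features are ill-conditioned, and we have not optimized the polynomial in Theorem 1. Extending Theorem 2 to all polynomial-time algorithms under a standard complexity assumption remains open.

## A Supplementary material

### A.1 Basic Lemma

**Lemma 1.** Fix a node and a scorer $h$.

(a) If $\Pr(h(\mathbf z)\ne y)\le\beta$, then $\mathrm{AP}_n(h)\ge1-2\sqrt{\beta/\pi_n}$.

(b) Let $\xi=\xi(\mathbf z,y)$ satisfy $|\xi|\le1$ and $y\le p+\xi$. For three independent samples indexed by $0,1,2$, put
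$$\Xi=\mathbb E[\xi_1\xi_2\,\mathbf I(U_1<U_0)\,\mathbf I(U_2<U_0)].$$
Then $\Xi\ge0$ and $\mathrm{AP}_n(h)\le p+2\Xi^{1/3}/\pi_n$.

*Proof.* (a) We may assume $\beta<\pi_n$. Consider a correctly scored positive with mass $v$ of correctly scored positives above it. Its precision is at least $v/(v+\beta)\ge1-\frac12\sqrt{\beta/v}$. Integrating over $0\le v\le\pi_n-\beta$ gives $\mathrm{AP}_n\ge1-\beta/\pi_n-\sqrt{\beta/\pi_n}$.

(b) Let $\Psi(r)=\mathbb E[\xi\,\mathbf I(U\le r)]$. Conditioning on $U_0$ gives $\Xi=\int_0^1\Psi^2$. Also $|\Psi(r)|\le r$ and $G(r)\le pr+\Psi(r)$. By (1) and Cauchy–Schwarz, for every $a\in(0,1]$,

$$\mathrm{AP}_n\le p+\frac1{\pi_n}\int_0^1\frac{|\Psi(r)|}r\,dr\le p+\frac{a+\sqrt{\Xi/a}}{\pi_n}.$$

Let $a$ tend to $\Xi^{1/3}$. ∎

## B SCREEN

### B.1 Proofs of the Intermediate Lemmas

Call a point in the support of node $n$ *inside* if $\langle\mathbf x^*,\mathbf z\rangle>\theta_n$, and *outside* otherwise. Let $\mathcal K$ be the cone of models that, at every node, score all inside points strictly above all outside points.

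Consider the inequalities $\langle\mathbf x,\mathbf z-\mathbf z'\rangle\ge1$ over all such within-node pairs. This finite system is feasible and has integer coefficients bounded by $2^{b+1}$. By Cramer's rule it has a solution of norm $2^{O(d(b+\log d))}$. Every point within distance $2^{-b-2}/\sqrt d$ of that solution lies in $\mathcal K$. After scaling, the part of $\mathcal K$ in the unit ball contains a ball of radius $e^{-\Gamma}$, where $\Gamma=O(d(b+\log d))$.

For one call of Algorithm 1, define

$$f(r)=G(r)-(q-2\varepsilon)r,\qquad \tilde f(r)=\frac1{m_0}\sum_i(\eta_i-q+\varepsilon)\,\mathbf I(U_i\le r).$$

The sum is over the second batch, and $\eta_i=\Pr(y_i=1\mid\mathbf z_i)$. Let $\mathcal E$ be the event that, uniformly in $r$:

- the first batch estimates both $\Pr(U\le r)=r$ and $G(r)$ within $\kappa/2$;
- $\tilde f(r)$ is within $\kappa$ of its mean $f(r)-\varepsilon r$.

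Uniform convergence for thresholds gives $\Pr(\mathcal E^c)\le O(\kappa^{-1})e^{-\Omega(m_0\kappa^2)}\le\zeta$ when $C_0$ is large. Neither $\mathcal E$ nor the vectors $\mathbf u_i$ depend on the labels of the second batch. Let $\bar{\mathbf v}$ be the expectation of $\mathbf v$ over those labels alone.

**Lemma 2.** On $\mathcal E$ the following hold.

(a) If the node reports $(0,0,0)$, then $\mathrm{AP}_n(\mathbf x)\ge q-4\varepsilon$.

(b) Otherwise, if $q\le p_n$, then $\mathbf u\ne0$, $\langle B\mathbf x,\bar{\mathbf v}\rangle\le0$, and

$$\langle B\mathbf x',\bar{\mathbf v}\rangle\ge\frac{\varepsilon}{m_0}|\langle B\mathbf x',\mathbf e\rangle|\qquad\text{for all }\mathbf x'\in\mathcal K.$$

*Proof.* On $\mathcal E$ the first batch contains a positive, and the rank $U_0$ of the pivot satisfies $\pi_n-G(U_0)\le\kappa$. The partial sums $F_j$, viewed as a step function of the rank, estimate $f$ within $\kappa$.

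(a) We have $f(r)\ge-5\delta$ for $r\le U_0$. The precision at these ranks is therefore at least

$$q-2\varepsilon-\min\{1,5\delta/r\}\ \ge\ q-2\varepsilon-\sqrt{5\delta/G(r)}.$$

Integrating in (1) gives $\mathrm{AP}_n\ge q-2\varepsilon-2\sqrt{5\delta/\pi_n}-\kappa/\pi_n\ge q-4\varepsilon$.

(b) Since $F_j\le-4\delta$, we have $q>2\varepsilon$ and $j\ge4\delta m_0$, so $j'\ge1$. Let $r_1<r_2$ be the ranks in positions $j'$ and $j$. By $\mathcal E$ and the choice of $j$,

$$\delta/2\le r_2-r_1\le2\delta,\qquad f(r_2)\le-4\delta+\kappa,\qquad f(r_2)\le f(r)+2\kappa\quad(r\le r_2).$$

The function $f$ is 1-Lipschitz. Hence

$$\tilde f(r_2)-\tilde f(r)\le4\kappa-\varepsilon\delta/2=-\varepsilon\delta/4\qquad(0\le r\le r_1),\tag{2}$$

$$\tilde f(r)\le-2\delta+2\kappa<0\qquad(r_1\le r\le r_2).\tag{3}$$

On ranks up to $r_2$, the weight $\omega_i$ is nondecreasing in $U_i$, and it equals 1 on $[r_1,r_2]$. Each set $\{i:\omega_i>a\}$ with $0<a<1$ thus has the form $\{i:r<U_i\le r_2\}$ for some $r\le r_1$. Integrating (2) over $a$ gives

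$$W:=-\frac1{m_0}\sum_i\omega_i(\eta_i-q+\varepsilon)\ge\frac{\varepsilon\delta}4\ge\frac\varepsilon{m_0}.$$

In particular, some outside point has positive weight. The pivot is inside, so $\mathbf u\ne0$.

On the same ranks, $\omega_i(h_i-h_0)=\min\{h_i,h_*\}-h_0$. This quantity is nonnegative, nonincreasing in $U_i$, and constant on $[0,r_1]$. Integrating (3) over its level sets gives

$$\frac1{m_0}\sum_i(\eta_i-q+\varepsilon)\,\omega_i(h_i-h_0)\le0.$$

This is the inequality $\langle B\mathbf x,\bar{\mathbf v}\rangle\le0$.

Finally, take $\mathbf x'\in\mathcal K$ and a threshold $\theta'$ separating the node's inside and outside scores. Put $t_i=\langle\mathbf x',\mathbf z_i\rangle-\theta'$, including for $i=0$. Then $t_0\ge0$. The coefficient $\eta_i-q+\varepsilon$ is at least $\varepsilon$ inside and at most $-\varepsilon$ outside. Therefore

$$\begin{aligned}
\|\mathbf u\|_1\langle B\mathbf x',\bar{\mathbf v}\rangle&=\frac1{m_0}\sum_i\omega_i(\eta_i-q+\varepsilon)t_i+Wt_0\\
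&\ge\frac\varepsilon{m_0}\Big(\sum_i\omega_i|t_i|+|t_0|\Big)\ge\frac\varepsilon{m_0}\max_i\omega_i|t_i-t_0|.
\end{aligned}$$

The maximum is at least $|\langle B\mathbf x',\mathbf u\rangle|$. ∎

**Lemma 3.** Let $(\mu,\mathbf g,S)$ be the expected report of a uniformly random node. Then

$$\overline{\mathrm{AP}}(\mathbf x)\ge\frac1N\sum_nq_n-4\varepsilon-\mu-\zeta.\tag{4}$$

If $q_n\le p_n$ for all $n$, then for $\mathbf w=B\mathbf x$ and every $\mathbf w'\in B\mathcal K$,

$$\langle\mathbf w,\mathbf g\rangle\le\zeta\|\mathbf w\|,\qquad \operatorname{tr}S\ge\frac{\mu-\zeta}d,\qquad \|S\mathbf w'\|\le\frac{m_0}\varepsilon\big(\langle\mathbf w',\mathbf g\rangle+2\zeta\|\mathbf w'\|\big).\tag{5}$$

*Proof.* By Lemma 2(a), a node with $\mathrm{AP}_n<q_n-4\varepsilon$ reaches Line 6 with probability at least $1-\zeta$. Such nodes form a fraction at most $\mu+\zeta$, which proves (4).

We always have $\|\mathbf v\|,\|\mathbf e\|\le1$, and $\|\mathbf e\|^2\ge1/d$ when $\mathbf u\ne0$. Also $\|S\mathbf w'\|\le\mathbb E|\langle\mathbf w',\mathbf e\rangle|$. Applying Lemma 2(b) on $\mathcal E$ and these norm bounds on $\mathcal E^c$ proves (5). ∎

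### B.2 Proof of Theorem 1

Take $R=\lceil10d^2\Gamma/\varepsilon\rceil+1$. Including target search, there are at most $T=RJ(\lceil1/\varepsilon\rceil+1)$ steps. Suppose first that every estimate $\hat\mu,\hat{\mathbf g},\hat S$ is within $\zeta$ in norm of $\mu,\mathbf g,S$, and that $\hat S$ is symmetric.

**Quality of the output.** Whenever SCREEN returns a model, (4) gives $\overline{\mathrm{AP}}\ge\frac1N\sum_nq_n-6\varepsilon$. This does not require $q_n\le p_n$. Target search includes a value in $[p_{\min}-\varepsilon,p_{\min}]$. It therefore suffices to show that SCREEN returns a model when all $q_n\le p_n$.

**One completed phase.** Throughout a phase, $\|\hat{\mathbf g}\|\le2$ and $\|\mathbf w\|\le2J$. By (5), each step increases $\|\mathbf w\|^2$ by at most $4\zeta\|\mathbf w\|+4\le8$. The average of the vectors $\mathbf g$ over the phase thus has norm at most $\sqrt{8/J}+\zeta$. Averaging the last inequality of (5) gives

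$$\|\bar S\mathbf w'\|\le\frac{5m_0}{\varepsilon\sqrt J}\|\mathbf w'\|\le\frac{\varepsilon}{10d^2}\|\mathbf w'\|\qquad(\mathbf w'\in B\mathcal K).\tag{6}$$

Let $S_0\succeq0$ be the average of the exact matrices $S$. Every step had $\hat\mu>\varepsilon$, so $\operatorname{tr}S_0\ge\varepsilon/(2d)$. Since $I+\bar S\succeq(1-\zeta)(I+S_0)$,

$$\det(I+\bar S)\ge(1-d\zeta)\Big(1+\frac\varepsilon{2d}\Big)\ge e^{\varepsilon/(5d)}.\tag{7}$$

The same matrix inequality keeps $B$ invertible for arbitrary targets.

**Termination.** Suppose all $R$ phases are completed. By (6), $B$ maps our ball of radius $e^{-\Gamma}$ into a ball of radius $e^{R\varepsilon/(10d^2)}$. Comparing volumes with (7) gives

$$e^{R\varepsilon/(5d)}e^{-\Gamma d}\le e^{R\varepsilon/(10d)}.$$

This contradicts the choice of $R$.

**Samples and precision.** Let $n_0=\Theta(d^2\zeta^{-2}\log(Td/\varepsilon))$, with a large constant, and $n_1=\max\{n_0,\lceil N/T\rceil\}$. Given the past, the reports in a step are independent and identically distributed. By Hoeffding's inequality, all scalar means in all steps have error at most $\zeta/(3d)$, except with probability $\varepsilon/3$.

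By Chernoff's inequality, no node is drawn more than

$$L=6Tn_1/N+\log_2(3N/\varepsilon)$$

times in total, except with probability $\varepsilon/3$. We abort if this limit is exceeded. Each node then uses at most $2m_0L$ samples, which is the stated bound.

To use Definition 1, each node sums its reports in a step and rescales each entry from $[-L,L]$ to $[0,1]$. Only the upper triangle of $\hat S$ is averaged. Undoing the scaling multiplies the noise by $2LN/n_1=O(T\log(N/\varepsilon))$. A precision of the stated size therefore keeps every noise term below $\zeta/(3d)$, except with probability $\varepsilon/3$.

Finally, round the estimates to a dyadic grid, with error at most $\zeta/(3d)$. The required accuracy holds, and all numbers have polynomial bit length. ∎

## C Proof of the Lower Bound

### C.1 The Hard Network

Each node masks its labels with a table of pseudorandom integers. One linear model removes the masks at most nodes. The nodes where it may fail receive noisy labels, which makes the model optimal there as well.

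**Parameters.** Set

$$\ell=\lceil30(4C+2)\ln d\rceil,\qquad H=\lceil24(\pi m+3)/p\rceil+4\ell,\qquad K=\ell^2H.$$

Choose $c_0\in(0,1/2)$, depending only on $C$, so that $(e/c_0)^{c_0\ell}\le\sqrt d$ for large $d$. Let $k=\lfloor c_0\ell\rfloor$ and $\gamma=c_0^2/4$. Then $K=O(d^\gamma\log^3d)$.

For $s,a\in\{0,1\}^\ell$, define

$$\sigma(s,a)=\mathbf I\big(\langle s,a\rangle\bmod6\in\{3,4,5\}\big).$$

Call $a$ *central for* $s$ if $|\langle s,a\rangle-\|s\|_1/2|\le k/2$. By Hoeffding's inequality, for every $s$, a uniform $a$ is noncentral with probability at most

$$\beta:=2e^{-k^2/(2\ell)}\le d^{-4\gamma}.$$

Let $\phi(a)$ list the multilinear monomials in $a$ of degree at most $k$. There are at most $\sqrt d$ of them. For central $a$, the integer $\langle s,a\rangle$ takes at most $k+1$ values. Interpolating on these values gives a vector $\mathbf c_s$ such that

$$\langle\mathbf c_s,\phi(a)\rangle=\sigma(s,a)\quad\text{whenever }a\text{ is central for }s.\tag{8}$$

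**Nodes.** Index $K$ positions by $\alpha=(j,t,i)\in[\ell]\times[H]\times\{0,\ldots,\ell-1\}$. Draw independent uniform *keys* $s_\alpha$, common to the network and unknown to the algorithm. Each node independently draws uniform *tags* $a_\alpha$. Its bits are $\sigma_\alpha=\sigma(s_\alpha,a_\alpha)$, and its table has $\ell$ rows, $H$ columns and entries

$$P_{jt}=\sum_{i=0}^{\ell-1}2^i\sigma_{jti}.$$

A node is *clean* if all its tags are central, and *weak* otherwise.

**Samples.** With probability $1-\pi/p$, a sample is $(\mathbf z,y)=(0,0)$. Otherwise it is *active*. In that case, draw uniform columns $t_1,\ldots,t_\ell$ and $\tilde y\sim\mathrm{Bernoulli}(p)$, independently, and set

$$\mathbf z=\Big(1,\ \ \tilde y+\sum_jP_{jt_j},\ \ \big(\mathbf I(t=t_j)\,\phi(a_{jti})\big)_{j,t,i}\Big).$$

A clean node uses the *true label* $y=\tilde y$. A weak node uses an independent *blank label* $y\sim\mathrm{Bernoulli}(p)$. The dimension is at most $2+K\sqrt d\le d$, and we pad with zeros. Coordinates have $O(\log d)$ bits, and every prevalence equals $\pi$.

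**The optimal model.** Let

$$\mathbf x^*=\big(\Lambda,\ 1,\ (-2^i\mathbf c_{s_{jti}})_{j,t,i}\big),$$

where $\Lambda>0$ is large enough that all of the finitely many possible active vectors have positive score. By (8), an active sample at a clean node has score $\Lambda+y$. Thus Assumption 1 holds with $(p_n,\theta_n)=(1,\Lambda+\frac12)$ at clean nodes and $(p_n,\theta_n)=(p,0)$ at weak nodes.

### C.2 Proofs of the Intermediate Lemmas

A *batch* consists of $m+3$ samples from one node. The sampling rule makes sense for arbitrary tags and bits, with either true or blank labels.

**Lemma 4.** Fix all tags and at most $\ell/2$ of the bits. Let the remaining bits be independent and uniform. Then the laws of a batch with true labels and of a batch with blank labels have total variation distance at most $\nu:=H2^{-\ell}$.

*Proof.* The expected number of active samples is at most $H/24$. By Chernoff's inequality, their number exceeds $H/4$ with probability at most $2^{-H/4}\le2^{-\ell}$. Suppose it does not.

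At least $\ell/2$ rows contain no fixed bit. Call a cell in such a row *private* to a sample if only that sample uses it. Given the other samples, a sample collides in each such row independently, with probability at most $1/4$. It therefore lacks a private cell with probability at most $2^{-\ell}$.

Suppose every active sample has a private cell, and select one for each. Condition on the columns and on all other table entries. The second coordinates of the active samples are now independent. Each is uniform on $2^\ell$ consecutive integers, shifted by its $\tilde y$. Replacing these shifts by independent copies changes the joint law by at most $(H/4)2^{-\ell}$, and turns true labels into blank labels.

The total error is at most $(1+H/4+H/4)2^{-\ell}\le\nu$. ∎

Let $\mathcal R$ be the *reference law* of a batch, in which tags and bits are independent and uniform and labels are blank. Let $\mathcal P_{\mathbf s}$ be the actual law of a random node's batch, given the keys $\mathbf s$.

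**Lemma 5.** Every function $\psi$ from batches to $[0,1]$ satisfies

$$\mathbb E_{\mathbf s}\big|\mathbb E_{\mathcal P_{\mathbf s}}\psi-\mathbb E_{\mathcal R}\psi\big|\le\vartheta:=d^{-4C}.$$

*Proof.* A kernel $M(s,a)$ acts by $(Mf)(s)=\mathbb E_a[M(s,a)f(a)]$ on the $L^2$ spaces of the uniform measures. Its operator norm is at most $(\mathbb E|M|^2)^{1/2}$, and norms multiply under tensor products.

**Two kernel bounds.** Let $\chi(s,a)=(-1)^{\sigma(s,a)}$. As a function of $u=\langle s,a\rangle$, it changes sign under $u\mapsto u+3$. Hence $\chi=\sum_{\omega^3=-1}c_\omega\omega^u$, with $\sum|c_\omega|^2=1$ by Parseval's identity.

The kernel $\omega^{\langle s,a\rangle}$ acts as the $\ell$-th tensor power of

$$\frac12\begin{pmatrix}1&1\\1&\omega\end{pmatrix}.$$

This matrix has squared norm $(2+|1+\omega|)/4\le(2+\sqrt3)/4<e^{-1/15}$. Thus

$$\|\chi\|\le\rho_0:=2e^{-\ell/30}.$$

Let $g(s,a)$ indicate centrality. Then $\|g\|\le1$. Writing $g\chi=\chi-(1-g)\chi$ gives

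$$\|g\chi\|\le\rho:=\rho_0+\sqrt\beta.$$

For large $d$, our parameters give $K\rho\le1/2$.

**Decomposition.** For arbitrary tags $\mathbf a$ and bits $\boldsymbol\sigma$, let $\psi_0(\mathbf a,\boldsymbol\sigma)$ and $\psi_1(\mathbf a,\boldsymbol\sigma)$ be the means of $\psi$ with blank and true labels, respectively. Put $\Delta=\psi_1-\psi_0$. With the bits evaluated at $\sigma_\alpha=\sigma(s_\alpha,a_\alpha)$,

$$\mathbb E_{\mathcal P_{\mathbf s}}\psi=\mathbb E_{\mathbf a}\psi_0+\mathbb E_{\mathbf a}\Big[\Delta\prod_\alpha g(s_\alpha,a_\alpha)\Big].\tag{9}$$

Expand $\psi_0$ and $\Delta$ in the characters $\prod_{\alpha\in V}(-1)^{\sigma_\alpha}$, where $V$ ranges over sets of positions. The coefficients $\hat\psi_{0,V}(\mathbf a)$ and $\hat\Delta_V(\mathbf a)$ do not depend on the keys, and they have absolute value at most 1.

**The first term.** The empty set contributes $\mathbb E_{\mathcal R}\psi$. Any other $V$ contributes the image of $\hat\psi_{0,V}$ under the tensor product with kernel $\chi$ on $V$ and kernel 1 elsewhere. The total $L^2(\mathbf s)$ norm of these contributions is at most

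$$\sum_{V\ne\emptyset}\rho_0^{|V|}=(1+\rho_0)^K-1\le2K\rho_0.$$

**The second term.** Here the kernels are $g\chi$ on $V$ and $g$ elsewhere. The contribution of $V$ has norm at most $\rho^{|V|}\|\hat\Delta_V\|_\infty$.

If $|V|\le\ell/2$, condition on the bits in $V$ and apply Lemma 4. This gives $|\hat\Delta_V|\le\nu$. The norm of the second term of (9) is therefore at most

$$\nu(1+\rho)^K+\sum_{j>\ell/2}(K\rho)^j\le2\nu+2^{1-\ell/2}.$$

The two bounds sum to at most $8Ke^{-\ell/30}\le d^{-4C}$. The $L^1$ norm is at most the $L^2$ norm. ∎

### C.3 Proof of Theorem 2

**Part (a).** For every choice of keys, a node is weak with probability at most $K\beta\le d^{-\gamma}$.

**Part (b).** Fix the algorithm's private and shared randomness. Define an *ideal run* by replacing each network average with its expectation under independent batches from $\mathcal R$, and adding the same amount of Gaussian noise. The ideal transcript is independent of the keys, nodes and samples.

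Condition on a prefix of this transcript. The next functions evaluated by the nodes are then fixed. Given the keys, the nodes' batches are independent, so the empirical average has standard deviation at most $N^{-1/2}$. By Lemma 5, its expected distance from the ideal average is at most $\vartheta+N^{-1/2}$.

Two Gaussians with variance $\tau^2$ and means $a,a'$ have total variation distance at most $|a-a'|/\tau$. Couple the real and ideal runs round by round, using the same network and data. They ever differ with probability at most

$$Q(\vartheta+N^{-1/2})/\tau\le2d^{-C/2}.\tag{10}$$

Now fix an ideal transcript. The scorer of node $n$ is a function of its first $m$ samples. Apply Lemma 1(b) with

$$\xi=y-p\,\mathbf I(\text{the sample is active}).$$

Use the last three samples of the batch to form

$$X=\xi_1\xi_2\,\mathbf I(\text{samples 1 and 2 are ranked above sample 0}),$$

averaged over tie-breaking. This is a function of the batch with values in $[-1,1]$. Its mean over the random network is $\mathbb E\,\Xi$.

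Under $\mathcal R$ its mean is zero. Indeed, given all features and all other labels, the ranking does not depend on the label of sample 1, and $\xi_1$ has mean zero. Lemma 5 applied to $(1+X)/2$ gives $\mathbb E\,\Xi\le2\vartheta$.

By Lemma 1(b) and Jensen's inequality, every node in the ideal run has expected AUPRC at most

$$p+2(2\vartheta)^{1/3}/\pi=p+O(d^{-C/3}).$$

Averaging over the nodes and adding (10) proves (b).

**Part (c).** At a clean node, $y$ is exactly linear in $\mathbf z$: use $\mathbf x^*$ with its first coordinate set to zero. The node's features span a space of dimension at most $\ell H+1$, with one generator for each table cell and one for $\tilde y$.

Draw $m'$ samples and solve $\langle\mathbf x,\mathbf z_i\rangle=y_i$. The solution agrees with $y$ on every sample in their span. Among $m'+1$ samples, at most $\ell H+1$ lie outside the span of the others. By exchangeability, the expected mass scored incorrectly is at most $(\ell H+1)/m'$. Lemma 1(a) and Jensen's inequality give

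$$\mathbb E\,\mathrm{AP}_n\ge1-2\sqrt{\frac{\ell H+1}{\pi m'}}.$$

When $\pi m\ge\log d$, we have $\ell H=O(\pi m\log d)$, which proves (c). ∎

## D Proof of Theorem 3

For two independent samples from node $n$, let $L_n(\mathbf x)$ be the probability that the first is positive, the second is negative, and the second is ranked higher. Then

$$\int_0^1G(r)\,dr=\mathbb E[y(1-U)]=\pi_n-\pi_n^2/2-L_n(\mathbf x).$$

Let $G^*\ge G$ be the curve of $\mathbf x^*$. It follows that

$$E_n(\mathbf x):=L_n(\mathbf x)-L_n(\mathbf x^*)=\int_0^1(G^*-G)\,dr.$$

Integration by parts in (1) gives $\mathrm{AP}_n=\frac{\pi_n}2+\frac1{2\pi_n}\int_0^1G^2/r^2\,dr$. Since $0\le G\le G^*\le r$, splitting the integral at $\sqrt{E_n(\mathbf x)}$ yields

$$p_n-\mathrm{AP}_n(\mathbf x)\le\frac1{\pi_n}\int_0^1\frac{G^*-G}r\,dr\le\frac2\pi\sqrt{E_n(\mathbf x)}.\tag{11}$$

Divide each node's samples into $\lfloor m/2\rfloor$ disjoint pairs. Let $\hat{\mathbf x}$ minimize the empirical version of $\frac1N\sum_nL_n$, counting ties as one half. The pairs are independent. The loss is an average of open and closed halfspace indicators on $\mathbf z-\mathbf z'$, multiplied by $y(1-y')$. Symmetrization and the Vapnik–Chervonenkis bound therefore give

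$$\mathbb E\,\frac1N\sum_nE_n(\hat{\mathbf x})=O\big(\sqrt{d/(Nm)}\big).$$

Averaging (11) and applying Jensen's inequality completes the proof. ∎
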